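\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\tZ}{\tilde{Z}}
\newcommand{\tf}{\tilde{f}}

\title{Function Computation through a Bidirectional Relay: The Symbol-Error Rate Region for Generic Functions of Weakly Dependent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two nodes observe correlated sources $X$ and $Y$, and each must compute $Z=f(X,Y)$. They talk only to a relay, at rates $R_A$ and $R_B$, and the relay answers with one broadcast of rate $R_C$. We show that a rate triple is achievable with vanishing symbol error if $R_A\ge H(X|Y)$, $R_B\ge H(Y|X)$, $R_C\ge\max\{I(W;Y|X),I(W;X|Y)\}$ and $R_A+R_B+R_C\ge H(X|Y)+H(Y|X)+I(X;Y|W)$ for some $W$ that determines $Z$. For full-support sources and functions with distinct rows and distinct columns, we prove that this is the whole rate region under either of two single-letter conditions. The conditions cover every function without symmetries when the source is close enough to a product distribution. They also cover almost all $r$-valued functions on large alphabets of size $m\ge r$, when the source probabilities differ by a factor of at most $r^{1/50}$. Under the same conditions, the region is exact for vanishing block error if a second round of zero rate is allowed. For block error in a single round, it is exact above an explicit threshold on $R_A+R_B$, and elsewhere it is accurate to within $O(I(X;Y)^2)$, with a constant depending on the smallest source probability.
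\end{abstract}

\section{Introduction}

When correlated data are held at different nodes, computing a function of them can take much less communication than collecting them. The saving is known exactly for one encoder and a decoder with side information \cite{OR}. For two encoders it is known in special cases, notably those of K\"orner and Marton \cite{KM} and of Han and Kobayashi \cite{HK}. Less is known when an intermediate node has to process compressed messages.

We study the three node network of Ravi and Dey \cite{RD}. Node A has i.i.d.\ samples of $X$, and node B has the corresponding samples of $Y$. Each sends a message to a relay C, at rates $R_A$ and $R_B$. The relay has no observation of its own, and it replies with one message of rate $R_C$ that both nodes hear. Both nodes must then output the samples of $Z=f(X,Y)$.

Suppose that the source has full support, and that the table of $f$ has distinct rows and distinct columns. The cutset bound of \cite{RD} then reads
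\begin{equation}\label{cut}
R_A\ge H(X|Y),\qquad R_B\ge H(Y|X),\qquad R_C\ge\max\{H(Z|X),H(Z|Y)\}.
\end{equation}
The inner bound of \cite{RD} reduces to time sharing between two schemes. In one, the relay decodes both sources. This attains the least $R_C$, but $R_A+R_B$ exceeds its cutset value by $I(X;Y)$. In the other, the relay adds two Slepian--Wolf messages \cite{SW}. This attains the least $R_A$ and $R_B$, but the broadcast costs as much as exchanging the sources. The question is what a relay can compute when it cannot decode.

The exchange of the sources themselves was settled by Wyner, Wolf and Willems \cite{WWW}, and its lossy version was studied by Su and El Gamal \cite{SuEG}. Later work on broadcasting functions assumes that the broadcasting node knows all the data \cite{SJ,Malak}. We know of no published result that narrows the gap between the two bounds of \cite{RD}.

In our codes the relay learns the pair $(X^n,Y^n)$, up to a few errors, in an order that it does not know. It can still evaluate $f$. The difficulty is to return the result in one broadcast to two nodes that have reordered their data differently. The cost of doing so is governed by the triple $(I(W;Y|X),I(W;X|Y),I(X;Y|W))$, which Prabhakaran and Prabhakaran \cite{PP} call the \emph{tension} of $(X,Y)$ given $W$.

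Several ingredients come from earlier work. Varshney and Goyal \cite{VG} studied the rate saved by discarding order. The matching of two shuffled correlated lists is known as database alignment \cite{CMK,SGE}. Our broadcast contains an approximate membership filter \cite{Carter}. The converse uses a conditionally independent copy, as in \cite{ZY}, and a replication step of the kind used in entropy proofs of homomorphism inequalities \cite{KR}. The way it exploits full support goes back to \cite{AC,EG}; see also \cite{KW}.

\subsection{Contributions and organization of the paper}

Our results concern a single-letter region $\cR^*$, defined in \eqref{r1}--\eqref{r3}.
\begin{itemize}
\item For every source and function, $\cR^*$ is achievable with vanishing symbol error. It is also achievable with vanishing block error if a second round of zero rate is allowed (Theorem~\ref{T:inner}).
\item For full-support sources and functions with distinct rows and columns, $\cR^*$ is the exact region for these two criteria under either of two single-letter conditions (Theorem~\ref{T:exact}). Under the first, it equals the cutset region. Under the second, it can have a tradeoff between the uplink and broadcast rates, and we prove a matching converse.
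\item One of the conditions holds near any full-support product source, unless the function both has a symmetry and is balanced in a sense made precise below. The second holds for almost all functions of a large source whose probabilities are not too uneven (Theorem~\ref{T:generic}).
\end{itemize}
Ravi and Dey require vanishing block error in a single round. For that criterion our converse applies in full, but our codes match it only in part, as Table~\ref{Tab} shows.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Criterion & Rate region under the hypotheses of Theorem~\ref{T:exact}\\
\hline
Symbol error, one round & $\cR^*$\\
\hline
Block error, second round of zero rate & $\cR^*$\\
\hline
Block error, one round & Equal to $\cR^*$ where $R_A+R_B\ge H(X,Y)-\Delta_0$, see \eqref{D0};\\
 & within $72\,I(X;Y)^2/\min p(x,y)^2$ of $\cR^*$ everywhere\\
\hline
\end{tabular}
\caption{Summary of results}\label{Tab}
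\end{table}

Section~\ref{S:def} contains the definitions and Section~\ref{S:res} the results. Achievability is proved in Section~\ref{S:ach} and the converse in Section~\ref{S:conv}. Section~\ref{S:end} concludes.

\section{Problem formulation and preliminaries}\label{S:def}

The pairs $(X_i,Y_i)$ are i.i.d.\ with law $p$ on a finite set $\cX\times\cY$, where $|\cX|,|\cY|\ge2$, and $Z_i=f(X_i,Y_i)$. We write $\mu=\min_{x,y}p(x,y)$, so that full support means $\mu>0$. Logarithms are to base 2, $h$ is the binary entropy function, $d$ is the Hamming distance, and $[t]^+=\max\{t,0\}$.

Typicality means robust typicality \cite{OR}, and we use its standard counting and covering properties \cite{EGK}. The letter $\delta$ denotes a positive constant that can be made arbitrarily small by the choice of the typicality parameter. A typical sequence contains no symbol of probability zero. ``With high probability'' means with probability tending to one as $n\to\infty$.

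\subsection{Error criteria}

A code of length $n$ has messages $M_A=\phi_A(X^n)$, $M_B=\phi_B(Y^n)$ and $M_C=\phi_C(M_A,M_B)$, of at most $nR_A$, $nR_B$ and $nR_C$ bits. Node A estimates $Z^n$ from $(X^n,M_C)$, and node B does so from $(Y^n,M_C)$. Each of the following regions is the closure of the set of rate triples for which some sequence of codes meets the stated criterion.
\begin{itemize}
\item $\cR_\epsilon$: both estimates equal $Z^n$ with high probability. This is the $\epsilon$-error region of \cite{RD}.
\item $\cR_{\rm sym}$: the expected fraction of wrong symbols in each estimate tends to zero.
\item $\cR_\epsilon^+$: after hearing $M_C$, nodes A and B each send $o(n)$ further bits, and the relay broadcasts $o(n)$ further bits. Both estimates then equal $Z^n$ with high probability.
\end{itemize}
Clearly $\cR_\epsilon\subseteq\cR_{\rm sym}\cap\cR_\epsilon^+$.

\subsection{The single-letter region}

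\begin{definition}
$\cR^*$ is the set of triples that satisfy
\begin{align}
R_A&\ge H(X|Y),\qquad R_B\ge H(Y|X),\label{r1}\\
R_C&\ge\max\{I(W;Y|X),\,I(W;X|Y)\},\label{r2}\\
R_A+R_B+R_C&\ge H(X|Y)+H(Y|X)+I(X;Y|W)\label{r3}
\end{align}
for some $p(w|x,y)$ with $H(Z|W)=0$.
\end{definition}

By Carath\'eodory's theorem, $|\cX||\cY|+3$ values of $W$ suffice. Hence $\cR^*$ is closed. The choices $W=Z$ and $W=(X,Y)$ already cover the two schemes of \cite{RD} described above. We will often use the chain rule identity
\begin{equation}\label{id}
I(X;Y|W)-I(X;Y)=I(W;Y|X)-I(W;Y)=I(W;X|Y)-I(W;X).
\end{equation}
We also need
\begin{equation}\label{D0}
\Delta_0=-\frac12\log\sum_{x,x',y,y'}\sqrt{p(x,y)\,p(x',y)\,p(x,y')\,p(x',y')}.
\end{equation}
This is half the cycle mutual information of \cite{CMK}. It is positive exactly when $X$ and $Y$ are dependent.

\subsection{Definitions concerning the function}

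In this subsection $p$ has full support. We call $f$ \emph{reduced} if its table has distinct rows and distinct columns. A \emph{symmetry} of $f$ is a pair of maps $\sigma:\cX\to\cX$ and $\tau:\cY\to\cY$, not both the identity, with $f(\sigma(x),\tau(y))=f(x,y)$ for all $x,y$. If $f$ is reduced, both maps are permutations.

Join two cells of the table if they share a row or a column and carry the same value. Let $\tf(x,y)$ be the connected component of the cell $(x,y)$, and let $\tZ=\tf(X,Y)$. Then $\tZ$ determines $Z$, and each of $(X,Z)$ and $(Y,Z)$ determines $\tZ$. So $f$ and $\tf$ have the same operational regions (compare \cite[Theorem~6]{RD}). They also have the same $\cR^*$, because appending $\tZ$ to $W$ increases no term in \eqref{r2} or \eqref{r3}.

The next definition compares the dependence of the sources with the difficulty of imitating a few rows of the table by other rows. Let $\lambda$ be the largest of all the ratios $p(y|x)/p(y|x')$ and $p(x|y)/p(x|y')$. For $s\ge1$, let $\uX=(X_{(1)},\dots,X_{(s)})$ consist of conditionally i.i.d.\ copies of $X$ given $Y$. For $\ux,\ux'\in\cX^s$, put
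\begin{align*}
C(\ux,\ux')&=\{y:\text{ some $y'$ has } f(x'_{(\nu)},y')=f(x_{(\nu)},y)\text{ for all }\nu\le s\},\\
\rho(\ux)&=\max_{\ux'\ne\ux}\ \Pr\{Y\in C(\ux,\ux')\mid \uX=\ux\}^{\,s/d(\ux,\ux')}.
\end{align*}

\begin{definition}\label{D:rigid}
The pair $(p,f)$ is \emph{rigid} if, for some $s$,
\begin{equation}\label{rigid}
\E[\rho(\uX)\mid X_{(1)}=x]\le\lambda^{-2s}\qquad\text{for all }x\in\cX,
\end{equation}
and the same is true with the roles of $X$ and $Y$ exchanged.
\end{definition}

Replacing $f$ by $\tf$ can only shrink the sets $C(\ux,\ux')$. So if $(p,f)$ is rigid, then so is $(p,\tf)$.

\section{Results}\label{S:res}

\subsection{Achievable rates}

\begin{theorem}[Inner bound]\label{T:inner}
Let $p$ and $f$ be arbitrary, and let $(R_A,R_B,R_C)\in\cR^*$.
\begin{enumerate}[(a)]
\item The triple belongs to $\cR_{\rm sym}$ and to $\cR_\epsilon^+$.
\item If $R_A+R_B\ge H(X,Y)-\Delta_0$, it belongs to $\cR_\epsilon$.
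\item If $p$ has full support, then $(R_A+72\,I(X;Y)^2/\mu^2,\ R_B,\ R_C)\in\cR_\epsilon$.
\end{enumerate}
\end{theorem}

The relevant range of $R_A+R_B$ has length $I(X;Y)$. The loss in part (c) is a vanishing fraction of this length when $p$ approaches a full-support product distribution.

\subsection{Exact rate regions}

\begin{theorem}[Rate region]\label{T:exact}
Let $p$ have full support and let $f$ be reduced. Suppose that one of the following holds:
\begin{enumerate}[(A)]
\item $I(X;Y)\le\max\{I(X;\tZ),I(Y;\tZ)\}$;
\item $(p,\tf)$ is rigid.
\end{enumerate}
Then $\cR_{\rm sym}=\cR_\epsilon^+=\cR^*$. Moreover $\cR_\epsilon\subseteq\cR^*$, and these two regions agree where $R_A+R_B\ge H(X,Y)-\Delta_0$. In case (A), $\cR^*$ is the cutset region \eqref{cut}.
\end{theorem}

\begin{theorem}[Scope of the conditions]\label{T:generic}
\begin{enumerate}[(a)]
\item Let $f$ be reduced and let $p_0$ be a full-support product distribution. Suppose that $\tf$ has no symmetry, or that $I(X;\tZ)+I(Y;\tZ)>0$ under $p_0$. Then (A) or (B) holds for every $p$ in a neighborhood of $p_0$.
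\item Let $|\cX|=|\cY|=m$ and $2\le r\le m$, and let $p$ satisfy $\max p(x,y)\le r^{1/50}\min p(x,y)$. Then a fraction $1-o(1)$ of all functions $f:\cX\times\cY\to\{1,\dots,r\}$ are reduced and satisfy (B). The term $o(1)$ tends to zero as $m\to\infty$, uniformly in $r$ and $p$.
\end{enumerate}
\end{theorem}

Condition (A) does not require weak dependence. By \eqref{id}, it is equivalent to
\begin{equation}\label{A2}
I(X;Y|\tZ)\le\max\{H(Z|X),H(Z|Y)\}.
\end{equation}
It therefore holds for every full-support source if each level set of $f$ lies in one row or one column. Reduced functions with this property are those for which Han and Kobayashi \cite{HK} showed that a central decoder always needs the full Slepian--Wolf rates.

\begin{example}
Let $f$ be the AND function, and let the source be doubly symmetric binary with crossover probability $0<\alpha\le2/3$. Since $h(t)\ge4t(1-t)$,
\[
I(X;Z)-I(X;Y)=h\Big(\frac{1-\alpha}2\Big)+\frac{h(\alpha)}2-1\ge2\alpha-3\alpha^2\ge0 .
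\]
So (A) holds, and $\cR_{\rm sym}=\cR_\epsilon^+$ consists of the triples with $R_A,R_B\ge h(\alpha)$ and $R_C\ge h(\alpha)/2$. In the inner bound of \cite{RD}, this broadcast rate requires $R_A+R_B\ge1+h(\alpha)$.
\end{example}

\begin{example}\label{E:Frucht}
Let $\cX$ and $\cY$ be the vertices and the edges of the Frucht graph, a connected cubic graph on 12 vertices with no nontrivial automorphism \cite{Frucht}. Let $f(x,y)\in\{0,1\}$ indicate incidence, and let $p(x,y)$ be proportional to $1+tf(x,y)$. The function is reduced and has no symmetry, so Theorem~\ref{T:exact} applies for small $t>0$. Both level sets are connected, and $Z$ is independent of $X$ and independent of $Y$.

At the cutset value $R_C=H(Z)$, condition \eqref{r2} forces $I(W;Y|X,Z)=I(W;X|Y,Z)=0$. By connectedness, $p(w|x,y)$ then depends only on $f(x,y)$. Hence $I(X;Y|W)=I(X;Y)+H(Z)$, and \eqref{r3} becomes $R_A+R_B\ge H(X,Y)$. So the least broadcast rate needs the full Slepian--Wolf sum rate. On the other hand, $W=Z$ shows that each extra bit of broadcast saves at least one bit of uplink, until the bounds \eqref{r1} are reached.
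\end{example}

\begin{example}
Some hypothesis is needed in Theorems~\ref{T:exact} and \ref{T:generic}(a). Let $\cX=\cY=\mathbb Z_5$, let $f$ indicate that $y-x\in\{0,1\}$, and again let $p$ be proportional to $1+tf$ with $t>0$. The argument of Example~\ref{E:Frucht} shows that the corner of \eqref{cut} lies outside $\cR^*$. This corner is nevertheless achievable, because K\"orner--Marton coding \cite{KM} gives the relay $Y-X$ at the rates \eqref{r1}.
\end{example}

\section{Achievability: Proof of Theorem~\ref{T:inner}}\label{S:ach}

Fix a triple in $\cR^*$ and put $\Delta=[H(X,Y)-R_A-R_B]^+$. By \eqref{r1}, $\Delta\le I(X;Y)$. If $\Delta=0$, the relay decodes both sources and broadcasts a Slepian--Wolf bin of $Z^n$, for which \eqref{r2} suffices. So we assume $\Delta>0$. Random bins, hash functions and codebooks are chosen independently of each other and of the source, and are fixed at the end by averaging.

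\subsection{Two lemmas}

The first lemma splits the broadcast rate into a part $a$ for node A, a part $b$ for node B, and a shared part $c$.

\begin{lemma}\label{L:split}
There is a $W$ with $H(Z|W)=0$ and $I(W;X,Y)\ge\Delta$, and there are $a,b,c\ge0$ with $a+b+c=R_C$, such that
\begin{equation}\label{split}
a\ge\Delta-I(W;X),\quad b\ge\Delta-I(W;Y),\quad a+c\ge I(W;Y|X),\quad b+c\ge I(W;X|Y).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $a=[\Delta-I(W;X)]^+$ and $b=[\Delta-I(W;Y)]^+$. By \eqref{id}, conditions \eqref{r2} and \eqref{r3} together say that
\begin{equation}\label{mx}
R_C\ge\max\{I(W;Y|X)+b,\ I(W;X|Y)+a\}.
\end{equation}
If $I(W;X,Y)<\Delta$, append to $W$ the output of an independent erasure channel with input $X$. As $\Delta\le H(X)$, the erasure probability can be chosen so that $I(W;X,Y)=\Delta$. This leaves $I(W;Y|X)$ unchanged and does not increase $b$. The two entries of the maximum are now both equal to $I(W;Y|X)+I(W;X|Y)$, so \eqref{mx} still holds. Finally let $c=R_C-a-b$. Since $\Delta\le I(W;X,Y)$, we have $a\le I(W;Y|X)$, and hence $c\ge0$.
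\end{IEEEproof}

\begin{lemma}\label{L:orbit}
For each $n$, let $G$ be a group of permutations of the $n$ coordinates. Suppose that, with high probability, the set $\{(gX^n,gY^n):g\in G\}$ has at least $2^{n(\Delta'-o(1))}$ elements. Then the relay can recover the orbits $GX^n$ and $GY^n$ with high probability at any uplink rates $R_A'>H(X|Y)$ and $R_B'>H(Y|X)$ with $R_A'+R_B'>H(X,Y)-\Delta'$.
\end{lemma}

\begin{IEEEproof}
Each node sends a random bin of its orbit. The relay's candidates are the pairs $(Gx^n,Gy^n)$ that arise from a typical pair $(x^n,y^n)$ with the stated property. Typicality is preserved when both sequences undergo the same permutation. Each candidate therefore accounts for at least $2^{n(\Delta'-o(1))}$ typical pairs, and there are at most $2^{n(H(X,Y)-\Delta'+\delta)}$ candidates. A candidate with second entry $GY^n$ arises from a typical pair $(x^n,Y^n)$, so there are at most $2^{n(H(X|Y)+\delta)}$ of these. The symmetric bound holds for the first entry. The true pair of orbits is a candidate with high probability, and a union bound over the three kinds of wrong candidate completes the proof.
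\end{IEEEproof}

\subsection{Proof of parts (a) and (b)}

Fix $0<\Delta'<\Delta$ and $\gamma>0$, and take $\delta$ small compared with $\gamma$ and $\Delta-\Delta'$. We use uplink rates as in Lemma~\ref{L:orbit} and a broadcast rate of $R_C+3\gamma+o(1)$. This suffices because the regions are closed.

\noindent\textbf{Encoding at nodes A and B.}
Let $\ell=\lceil(\log n)/\Delta'\rceil$ and $q=\lfloor n/\ell\rfloor$, so that $q=2^{\ell(\Delta'+o(1))}$. Cut the sequences into blocks $\bX_1,\dots,\bX_q$ and $\bY_1,\dots,\bY_q$ of length $\ell$. The fewer than $\ell$ remaining symbols are exchanged uncoded. Let $G$ consist of all permutations of the blocks.

A typical $X$-block is repeated with probability at most $q2^{-\ell(H(X)-\delta)}\to0$. So with high probability there are $q'=(1-o(1))q$ distinct $X$-blocks, and the orbit has at least $q'!=2^{n(\Delta'-o(1))}$ elements. By Lemma~\ref{L:orbit}, the relay obtains the sorted list of $X$-blocks and the sorted list of $Y$-blocks. We assume from now on that it has done so. Each node knows the \emph{rank} of each of its blocks in its sorted list, with ties broken by position.

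\noindent\textbf{Encoding at the relay.}
By the covering lemma, we can fix words $\mathbf w(u)$ of length $\ell$, for $u\le2^{\ell(I(W;X,Y)+\delta)}$, such that $(\bX_1,\bY_1)$ is jointly typical with one of them with high probability. Call an $X$-block and a $Y$-block \emph{compatible} if the two together are jointly typical with some $\mathbf w(u)$. The least such $u$ is their \emph{label}.

The relay pairs two entries of the lists if each is the only entry compatible with the other. Let $\cL$ be the set of labels of the pairs so formed. Let $h_0,h_A,h_B$ be random hash functions on labels, with ranges of sizes $q2^{\ell(c+\gamma)}$, $2^{\ell(a+\gamma)}$ and $2^{\ell(b+\gamma)}$. The relay broadcasts:
\begin{enumerate}[(i)]
\item the unordered set $h_0(\cL)$;
\item for each $X$-block in sorted order, $h_A$ of the label of its pair, or a default value if it is unpaired;
\item the same for the $Y$-blocks, with $h_B$.
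\end{enumerate}
A set of $N\ge q$ elements has at most $(eN/q)^q$ subsets of size at most $q$. So item (i) takes $n(c+\gamma+o(1))$ bits, and the total rate is $R_C+3\gamma+o(1)$.

\noindent\textbf{Decoding.}
For its block $\bX_j$, node A looks for a unique $u$ such that $(\bX_j,\mathbf w(u))$ is typical, $h_0(u)\in h_0(\cL)$, and $h_A(u)$ is the value sent for this block. Node B does likewise.

Fix a position $j$. Each of the $2(q-1)$ cross pairs that involve $\bX_j$ or $\bY_j$ is compatible with probability at most $2^{-\ell(I(X;Y)-\delta)}$. Since $\Delta'<I(X;Y)$, the relay pairs $\bX_j$ with $\bY_j$ with high probability. We work on this event, and call their label $u_j$.

Let $\cL_j$ be the set of labels of all compatible pairs $(\bX_{j'},\bY_{j''})$ with $j',j''\ne j$. It contains the label of every other pair that the relay forms. It is independent of $(\bX_j,\bY_j)$, and
\[
\E|\cL_j|\le q+q^22^{-\ell(I(X;Y)-\delta)}\le2q .
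\]
Thus $\Pr\{u_j\in\cL_j\}\le2q\,2^{-\ell(I(W;X,Y)-\delta)}\to0$. We count the wrong labels that pass the test of node A separately inside and outside $\cL$. Their expected number is at most
\[
2q\,2^{-\ell(I(W;X)-\delta)}\,2^{-\ell(a+\gamma)}
+2^{\ell(I(W;Y|X)+2\delta)}\,2^{-\ell(c+\gamma)}\,2^{-\ell(a+\gamma)},
\]
which tends to zero by \eqref{split}. The same holds for node B.

The relay can run both decoders itself, since they do not use the position $j$. It \emph{retains} a pair if no other pair has the same label and both decoders return this label. It announces which entries of the two lists lie in retained pairs, using $2q=o(n)$ more bits.

Node A sets $L_A(j)$ equal to the decoded label if $\bX_j$ lies in a retained pair. Otherwise it sets $L_A(j)=(\mathrm A,\text{rank of }\bX_j)$. Node B defines $L_B(j)$ in the same way, with the marker B. We have shown the following.
\begin{enumerate}[(P1)]
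\item $L_A(j)=L_B(j)$ if and only if $(\bX_j,\bY_j)$ is a retained pair. In that case both nodes read the $j$th block of $Z^n$ correctly from $\mathbf w(u_j)$, by robust typicality and $H(Z|W)=0$.
\item For some $t=o(q)$, with high probability $L_A$ and $L_B$ differ in at most $t$ positions. This follows from the estimates above and Markov's inequality.
\item The relay can find $\bX_j$ from the value $L_A(j)$, and $\bY_j$ from the value $L_B(j)$.
\end{enumerate}

\emph{Proof of part (a):}
Properties (P1) and (P2) give vanishing symbol error. For the second round, identify the possible values of $L_A$ and $L_B$ with distinct elements of a prime field of odd size $2^{O(\ell)}$, larger than $q$. Node A sends
\[
\sum_{j=1}^q j^iL_A(j)\quad\text{and}\quad\sum_{j=1}^q j^iL_A(j)^2,\qquad0\le i<2t,
\]
and node B sends the same sums for $L_B$. These Reed--Solomon syndromes determine any vector with at most $t$ nonzero entries. So the relay recovers the vectors $L_A-L_B$ and $L_A^2-L_B^2$. Wherever the first is nonzero, division gives $L_A(j)+L_B(j)$, and hence both values. By (P3) the relay then knows $\bX_j$ and $\bY_j$, and it broadcasts $j$ together with the $j$th block of $Z^n$. The round takes $O(t\ell)=o(n)$ bits.
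\hfill$\blacksquare$

\emph{Proof of part (b):}
We use the following result \cite[Theorem~1 and its proof]{CMK}. Given $q$ i.i.d.\ pairs with law $p^\ell$, if $2\ell\Delta_0-2\log q\to\infty$, then with high probability the true matching between the two lists is the unique matching of maximum likelihood. Here $\Delta'<\Delta\le\Delta_0$, so the relay learns the true matching between the ranks. For each of the at most $t$ true pairs that are not retained, it adds the two ranks and the block of function values to its broadcast. This takes $o(n)$ bits and corrects every error.
\hfill$\blacksquare$

\subsection{Proof of part (c)}

Here we permute by cyclic shifts within short blocks, chosen from a linear code. This allows the relay to align the two sequences without error.

Put $\theta=2I(X;Y)/\mu$ and $\eta=9\theta^2$, so that the extra rate in part (c) is $2\eta$. If $\Delta\le2\eta$, the relay can decode both sources. Otherwise let $\Delta'=\Delta-2\eta>0$. Then $18\theta^2<\Delta\le\theta$, so $\theta<1/2$ and there is a prime $k$ with $1/(2\theta)\le k\le1/\theta$. Let $T$ be the cyclic shift on words of length $k$.

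\noindent\textbf{The information about a shift.}
Let $U$ be one of $X$, $Y$ and $(X,Y)$, and let $V$ be any finite random variable jointly distributed with $U$. For words $\mathbf u,\mathbf v$ of length $k$, define
\[
\Lambda(\mathbf u,\mathbf v)=\frac{p_{UV}^k(\mathbf u,\mathbf v)}{\frac1k\sum_{i=0}^{k-1}p_{UV}^k(\mathbf u,T^i\mathbf v)},
\qquad J(U;V)=\frac1k\,\E\log\Lambda(U^k,V^k),
\]
with $0/0=0$. Then $kJ(U;V)=I(S;U^k,T^SV^k)$ for an independent uniform shift $S$. We claim that
\begin{equation}\label{J}
J(U;V)\ge\min\{I(U;V),I(X;Y)\}-\eta .
\end{equation}

Passing $V$ through an erasure channel cannot increase $J$, so we may assume $I(U;V)\le I(X;Y)$. Let $\chi=\chi^2(p_{UV}\|p_Up_V)$. Every value of $U$ has probability at least $\mu$, so Pinsker's inequality gives $\chi\le2I(U;V)/\mu\le\theta\le1/k$.

Let $F_i=p^k_{UV}(\mathbf u,T^i\mathbf v)/(p_U^k(\mathbf u)p_V^k(\mathbf v))$, and let $\bar F$ be the average of the $F_i$. Let $B$ be the matrix with entries $p_{UV}(u,v)/\sqrt{p_U(u)p_V(v)}$. It has one singular value equal to 1, and the squares of the others sum to $\chi$. Under the product law $p_U^kp_V^k$, we have $\E F_i^2=(1+\chi)^k$. For $i\ne i'$, the shift $T^{i-i'}$ is a single cycle, because $k$ is prime. Hence $\E F_iF_{i'}=\operatorname{tr}(BB^{\mathsf T})^k\le1+\chi^k$, and
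\[
\E\bar F^2\le1+\frac{(1+\chi)^k-1}{k}+\chi^k\le1+3\chi .
\]
Since $\bar F$ is invariant under shifts of $\mathbf v$, we get $k(I(U;V)-J(U;V))=\E[\bar F\log\bar F]\le\log(1+3\chi)\le4.5\,\theta$. Dividing by $k\ge1/(2\theta)$ proves \eqref{J}.

\noindent\textbf{The group.}
Let $n=kN$, with any leftover symbols again exchanged uncoded. The group $\mathbb F_k^N$ acts by shifting each of the $N$ blocks. Call a pair $(u^n,v^n)$ \emph{aligned} if the product of $\Lambda$ over its blocks is at least $2^{n(J(U;V)-\eta/2)}$. This property is preserved when both sequences undergo the same shifts. The pair $(U^n,V^n)$ has it with high probability.

The average of $\Lambda$ over the shifts of $\mathbf v$ is at most 1. So for any fixed pair, the fraction of $g\in\mathbb F_k^N$ for which $(u^n,gv^n)$ is aligned is at most $2^{-n(J(U;V)-\eta/2)}$. Let $G$ be a uniformly random subspace of dimension $\lfloor n\Delta'/\log k\rfloor$. By \eqref{J} and $\Delta\le I(X;Y)$,
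\begin{equation}\label{list}
\E\,\big|\{g\in G\setminus\{0\}:(U^n,gV^n)\text{ is aligned}\}\big|\le2^{n([\Delta-I(U;V)]^+-\eta/2)}.
\end{equation}

Take $W,a,b,c$ from Lemma~\ref{L:split}. Call a triple $(x^n,y^n,w^n)$ \emph{good} if the following hold:
\begin{itemize}
\item it is typical;
\item the pairs $((x^n,y^n),w^n)$, $(x^n,w^n)$ and $(y^n,w^n)$ are aligned;
\item the numbers of nonzero $g\in G$ for which these pairs are still aligned with $gw^n$ in place of $w^n$ are zero, at most $2^{na}$ and at most $2^{nb}$, respectively.
\end{itemize}
Goodness is preserved when the same element of $G$ acts on all three sequences. By \eqref{split} and \eqref{list}, we can fix $G$ so that, with high probability, the i.i.d.\ triple $(X^n,Y^n,W^n)$ is good and $g=0$ is the only element with $(X^n,gY^n)$ aligned.

\noindent\textbf{The code.}
The last property implies that no nonzero element of $G$ fixes $X^n$ or $Y^n$, so Lemma~\ref{L:orbit} applies. The relay learns the lexicographically least members $x^\circ=g_AX^n$ and $y^\circ=g_BY^n$ of the two orbits. Node A knows $g_A$, and node B knows $g_B$. The relay finds the unique $g\in G$ with $(x^\circ,gy^\circ)$ aligned. It then holds $(x^\circ,gy^\circ)=(g_AX^n,g_AY^n)$.

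Let $\mathcal W$ be the set of $w^n$ that complete this pair to a good triple. With high probability, $\mathcal W$ has conditional probability at least $1/2$ given the pair. By typicality, $p_W^n(\mathcal W)\ge2^{-n(I(W;X,Y)+\delta)}$. The $|G|$ translates of $\mathcal W$ are disjoint, by the definition of goodness. Draw a codebook of $2^{n(I(W;X,Y)-\Delta'+2\delta)}$ independent words $w^n(u)$ from $p_W^n$. With high probability, some $w^n(u)$ has a translate $w_A\in\mathcal W$. Put $w_B=g^{-1}w_A$. The relay broadcasts random hashes of $u$, $w_A$ and $w_B$, at rates $c+\gamma$, $a+\gamma$ and $b+\gamma$, where $\gamma>3\delta$.

Node A searches among the translates of codewords that are typical and aligned with $x^\circ$, and checks the first two hashes. At most $2^{na}$ wrong candidates come from the index $u$, and each survives with probability $2^{-n(a+\gamma)}$. The expected number of candidates from other indices is at most $2^{n(I(W;Y|X)+3\delta)}$, and each wrong one survives with probability $2^{-n(a+c+2\gamma)}$. By \eqref{split}, node A finds $w_A$ with high probability. The word $g_A^{-1}w_A$ is jointly typical with $(X^n,Y^n)$, so it determines $Z^n$ exactly. Node B obtains $Z^n$ from $w_B$ in the same way.
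\hfill$\blacksquare$

\section{Converse: Proofs of Theorems~\ref{T:exact}--\ref{T:generic}}\label{S:conv}

\subsection{Proof of Theorem~\ref{T:exact}}

We need two lemmas. The first is an entropy form of a known fact \cite{HK,OR}.

\begin{lemma}\label{L:sw}
If $p$ has full support and $f$ is reduced, then for any encoder,
$\mu H(X^n|M_A,Y^n)\le H(Z^n|M_A,Y^n)$. The same holds with the roles of the nodes exchanged.
\end{lemma}

\begin{IEEEproof}
Let $U_i=(M_A,X^{i-1},Y^{i-1},Y_{i+1}^n)$. Then $U_i-X_i-Y_i$ is a Markov chain, and $H(Z^n|M_A,Y^n)\ge\sum_iH(Z_i|U_i,Y_i)$. Since $p(y|x)\ge\mu$, we can generate $Y_i$ using disjoint events $E_y$, $y\in\cY$, of probability $\mu$ each and independent of $(U_i,X_i)$, such that $Y_i=y$ on $E_y$. Conditioning on these events gives
\[
H(Z_i|U_i,Y_i)\ge\mu\sum_yH(f(X_i,y)|U_i)\ge\mu H(X_i|U_i)\ge\mu H(X_i|U_i,Y_i).
\]
The middle step uses that the rows are distinct. Summing over $i$ completes the proof.
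\end{IEEEproof}

The second lemma is the main step. It says that for a rigid pair, the function values remove essentially all the uncertainty that two Slepian--Wolf messages leave at the relay.

\begin{lemma}\label{L:rigid}
If $p$ has full support and $(p,f)$ is rigid, then for every $n$ and all encoders,
\[
H(X^n,Y^n|M_A,M_B,Z^n)\le H(X^n|M_A,Y^n)+H(Y^n|M_B,X^n).
\]
\end{lemma}

\begin{IEEEproof}
In this proof bold letters denote sequences of length $n$. Let $(\bX',\bY')$ be a conditionally independent copy of $(\bX,\bY)$ given $(M_A,M_B,Z^n)$. Let $Q$ be the joint law of the four sequences. We compare $Q$ with a law under which each node produces its primed sequence on its own, and we bound the divergence from both sides.

\emph{Upper bound.} Define
\[
\omega(\mathbf x')=\sum_{\mathbf y}p^n(\mathbf y|\mathbf x')\Pr\{\bX=\mathbf x'\mid M_A=\phi_A(\mathbf x'),\bY=\mathbf y\}.
\]
Since $\bX'$ has the law of $\bX$, Jensen's inequality gives $\E\log(1/\omega(\bX'))\le H(\bX|M_A,\bY)$. Also $\lambda^{-d(\mathbf x,\mathbf x')}p^n(\mathbf y|\mathbf x')\le p^n(\mathbf y|\mathbf x)$. So for every $\mathbf x$,
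\[
\sum_{\mathbf x':\,\phi_A(\mathbf x')=\phi_A(\mathbf x)}\lambda^{-d(\mathbf x,\mathbf x')}\,\omega(\mathbf x')\le1 .
\]
Hence there is a channel $\kappa_A$ with $\kappa_A(\mathbf x'|\mathbf x)\ge\lambda^{-d(\mathbf x,\mathbf x')}\omega(\mathbf x')$ whenever $\phi_A(\mathbf x')=\phi_A(\mathbf x)$. Define $\kappa_B$ in the same way. Let
\[
Q_0=p^n(\mathbf x,\mathbf y)\,\kappa_A(\mathbf x'|\mathbf x)\,\kappa_B(\mathbf y'|\mathbf y),\qquad D=D(Q\|Q_0).
\]
Since $H(\bX',\bY'|\bX,\bY)=H(\bX,\bY|M_A,M_B,Z^n)$, we obtain
\begin{align}
D\le{}&-H(\bX,\bY|M_A,M_B,Z^n)+H(\bX|M_A,\bY)+H(\bY|M_B,\bX)\notag\\
&+(\log\lambda)\,\E[d(\bX,\bX')+d(\bY,\bY')].\label{up}
\end{align}

\emph{Lower bound.} We show that
\begin{equation}\label{low}
D\ge2(\log\lambda)\,\E\,d(\bX,\bX').
\end{equation}
Take $s$ as in \eqref{rigid}. Draw $(\bY,\bY')$ from $Q$. Then draw $s$ pairs $(\bX_{(\nu)},\bX'_{(\nu)})$ independently from their conditional law under $Q$ given $(\bY,\bY')$. Call the resulting law $Q^{(s)}$, and build $Q_0^{(s)}$ from $Q_0$ in the same way. The chain rule gives $D(Q^{(s)}\|Q_0^{(s)})\le sD$.

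Expand this divergence again, now in the order
\[
(\bX_{(1)},\bX'_{(1)}),\qquad(\bX_{(\nu)})_{\nu\ge2},\qquad(\bX'_{(\nu)})_{\nu\ge2},\qquad\bY,\qquad\bY'.
\]
Let $D_2$ and $D_4$ be the second and fourth terms, so that $D_2+D_4\le sD$. Write $\uX_i,\uX'_i\in\cX^s$ for the tuples at coordinate $i$. Under $Q_0^{(s)}$, the conditional laws in these two terms are products over $i$. Their factors are the single-letter laws of $\uX$ given $X_{(1)}$, and of $Y$ given $\uX$.

Under $Q^{(s)}$, the primed and unprimed pairs have the same function values. So $Y_i\in C(\uX_i,\uX_i')$ for every $i$. A law supported on a set has divergence at least minus the logarithm of the reference probability of that set. Therefore
\[
D_4\ge\E\sum_{i:\,\uX_i\ne\uX_i'}\frac{d(\uX_i,\uX'_i)}{s}\log\frac1{\rho(\uX_i)}
=\E\sum_{i\in K}\log\frac1{\rho(\uX_i)},
\]
where $K$ is the set of coordinates at which $\bX_{(1)}$ and $\bX'_{(1)}$ differ. The equality holds because the $s$ pairs are exchangeable and $\rho$ is a symmetric function. All the logarithms are finite, since the sets $C(\uX_i,\uX'_i)$ are nonempty.

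The set $K$ is determined by $(\bX_{(1)},\bX'_{(1)})$. Conditionally on this pair, apply the inequality $D(P\|P_0)\ge\E_P\log F-\log\E_{P_0}F$ with $F=\prod_{i\in K}\rho(\uX_i)$. By \eqref{rigid}, $\E_{P_0}F\le\lambda^{-2s|K|}$. Thus
\[
D_2\ge-\E\sum_{i\in K}\log\frac1{\rho(\uX_i)}+2s(\log\lambda)\,\E|K| .
\]
Adding the bounds on $D_2$ and $D_4$ proves \eqref{low}.

By symmetry, $D\ge2(\log\lambda)\E\,d(\bY,\bY')$ as well. The average of these two lower bounds cancels the last term of \eqref{up}, and the lemma follows.
\end{IEEEproof}

\emph{Proof of Theorem~\ref{T:exact}:}
In view of Theorem~\ref{T:inner}, it remains to show that every achievable triple lies in $\cR^*$. We may replace $f$ by $\tf$, which is also reduced. Let $M_A,M_B,M_C$ be the messages of the first round. Under each of the three criteria, Fano's inequality gives
\begin{equation}\label{fano}
H(Z^n|M_C,X^n)+H(Z^n|M_C,Y^n)=o(n).
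\end{equation}
The message $M_C$ is a function of $(M_A,Y^n)$, and also of $(M_B,X^n)$. So Lemma~\ref{L:sw} yields
\begin{equation}\label{swc}
H(X^n|M_A,Y^n)+H(Y^n|M_B,X^n)=o(n).
\end{equation}
Equations \eqref{fano} and \eqref{swc} imply the cutset bound \eqref{cut}, and in particular \eqref{r1}.

In case (A), take $W=Z$. By \eqref{A2}, every triple in the cutset region satisfies \eqref{r2} and \eqref{r3}. This settles that case.

In case (B), let $V=(M_C,Z^n)$. By \eqref{fano},
\begin{equation}\label{v1}
\max\{H(V|X^n),H(V|Y^n)\}\le H(M_C)+o(n).
\end{equation}
By Lemma~\ref{L:rigid} and \eqref{swc},
\[
H(V)\ge H(M_C)+H(Z^n|M_A,M_B)=H(M_C)+nH(X,Y)-H(M_A,M_B)-o(n).
\]
Since $V$ is a function of $(X^n,Y^n)$, it follows that
\begin{align}
I(X^n;Y^n|V)&=nI(X;Y)+H(V|X^n)+H(V|Y^n)-H(V)\notag\\
&\le n\big(R_A+R_B+R_C-H(X|Y)-H(Y|X)\big)+o(n).\label{v2}
\end{align}
We now single-letterize as in \cite{PP}. With $W_i=(V,X^{i-1},Y^{i-1})$, the chain rule gives
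\[
H(V|X^n)\ge\sum_iI(W_i;Y_i|X_i),\quad H(V|Y^n)\ge\sum_iI(W_i;X_i|Y_i),\quad I(X^n;Y^n|V)\ge\sum_iI(X_i;Y_i|W_i).
\]
Let $S$ be an independent uniform index in $\{1,\dots,n\}$, and put $W=(W_S,S)$ and $(X,Y)=(X_S,Y_S)$. Then $W$ determines $Z$. By \eqref{v1} and \eqref{v2}, conditions \eqref{r2} and \eqref{r3} hold up to $o(1)$. As $\cR^*$ is closed, the triple lies in $\cR^*$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{T:generic}}

\emph{Proof of part (a):}
If $I(X;\tZ)+I(Y;\tZ)>0$ under $p_0$, then (A) holds strictly at $p_0$, and by continuity it holds nearby.

Suppose instead that $\tf$ has no symmetry. Apply Definition~\ref{D:rigid} to $\tf$ with $s=|\cX|$, and let $\ux$ list every symbol once. A tuple $\ux'\ne\ux$ defines a map $\sigma$ other than the identity. If $C(\ux,\ux')$ were all of $\cY$, choosing a $y'$ for each $y$ would give a symmetry. Hence $\rho(\ux)<1$. Such tuples have positive probability given any value of $X_{(1)}$, and $\rho\le1$ always. So at $p_0$ the left side of \eqref{rigid} is less than 1, while $\lambda=1$. Both sides are continuous in $p$, and so \eqref{rigid} holds near $p_0$. The same argument applies to the columns.
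\hfill$\blacksquare$

\emph{Proof of part (b):}
Let the entries of $f$ be independent and uniform. The probability that $f$ is not reduced is at most $m^2r^{-m}$. By the symmetry between rows and columns, it suffices to prove that \eqref{rigid} holds with probability $1-o(1)$.

Put $\beta=r^{1/50}$ and $s=\lceil6\log m/\log r\rceil$. Then $\lambda\le\beta^2$ and $m^6\le r^s\le m^7$. Fix a tuple $\ux$ with distinct entries and a tuple $\ux'$ at distance $d\ge1$ from it, and write $C=C(\ux,\ux')$. Let $P$ be the law of $Y$ given $\uX=\ux$. Any two of its probabilities differ by a factor of at most $\beta^{2s}\le m^{0.28}$. Hence $\max_yP(y)\le m^{-0.72}$.

We first show that for distinct $y_1,\dots,y_j$,
\begin{equation}\label{cols}
\Pr\{y_1,\dots,y_j\in C\}\le\pi^j,\qquad\text{where }\pi=r^{-d/2}+m^{-2}.
\end{equation}
Fix $y'_1,\dots,y'_j$. Join the cell $(x_{(\nu)},y_i)$ to the cell $(x'_{(\nu)},y'_i)$ whenever the two differ. Column $y_i$ contributes $d$ such starting cells if $y_i'=y_i$, and $s$ otherwise. The starting cells are all distinct; let $N$ be their number. The resulting graph has at least $N$ vertices and no isolated vertex. So $f$ is constant on each of its components with probability at most $r^{-N/2}$. Summing over $y'_1,\dots,y'_j$ gives at most $(r^{-d/2}+mr^{-s/2})^j$, which proves \eqref{cols}.

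Let $t=\lceil m^{0.01}\rceil$. The moment $\E[P(C)^t]$ is the probability that $t$ independent samples from $P$ all lie in $C$. Each sample repeats an earlier one with probability at most $tm^{-0.72}$, and by \eqref{cols} each new value contributes a factor $\pi$. Hence $\E[P(C)^t]\le(\pi+tm^{-0.72})^t$. By Markov's inequality, for large $m$ and outside an event of probability $1.1^{-t}$,
\[
P(C)\le1.1\,r^{-d/2}+3m^{-0.71}\le r^{-d/10}.
\]
The last step uses $1.1\cdot2^{-0.4}<0.84$ and $r^{-d/10}\ge m^{-0.7}$.

There are at most $m^{2s}=2^{O(\log^2m)}$ choices of $(\ux,\ux')$. So with probability $1-o(1)$, we have $\rho(\ux)\le r^{-s/10}$ for every tuple with distinct entries. Given $X_{(1)}=x$, the tuple $\uX$ has a repeated entry with probability at most $s^2\beta/m\le s^2m^{-0.98}$. For large $m$ we conclude that
\[
\E[\rho(\uX)\mid X_{(1)}=x]\le r^{-s/10}+s^2m^{-0.98}\le2r^{-s/10}\le r^{-2s/25}\le\lambda^{-2s}.
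\]
All these estimates are uniform in $r$ and $p$.
\hfill$\blacksquare$

\section{Conclusion}\label{S:end}

For full-support sources and reduced functions that satisfy (A) or (B), we found the rate region of the bidirectional relay network under vanishing symbol error, and under vanishing block error with a second round of zero rate. The formula has one auxiliary variable, and the tradeoff between the uplinks and the broadcast is set by the residual dependence $I(X;Y|W)$.

Two questions remain for this network. For block error in a single round, we have not decided whether $\cR_\epsilon$ equals $\cR^*$ below the threshold $H(X,Y)-\Delta_0$; Theorem~\ref{T:inner}(c) only bounds the gap. We also have no formula when both (A) and (B) fail, and there the region can be larger than $\cR^*$.

\end{document}
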